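\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\numberwithin{equation}{section}

\title{Sharp Orders for the Cost of Local Polynomial Regression in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data local polynomial regression needs to estimate, at one point, a function of $d\ge2$ variables with bounded $p$th directional derivatives. The setting is the continuum (white noise) limit with worst-case mean square error, $p\ge2$ is an integer, and orders are given up to factors that depend only on $p$. With the best non-negative weighting, a regression of degree $p-1$ needs $d$ times as much data as the minimax estimator. This order is attained by a weighting that lies entirely on one side of the estimation point. With the best radial weighting and any bandwidth matrix, the loss is exponential in $d$, and we find its exact order. For even $p$, the quadratic weighting is the best radial one but is never the best of all. For even $p\ge4$, every regression of degree above $p-1$ has an exponential loss, whatever its weighting.
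\end{abstract}

\section{Local Polynomial Regression in $d$ Variables}

We estimate the value at the origin of an unknown function $f$ on $\R^d$, $d\ge2$. All results are stated in the continuum limit. There are $n$ measurements per unit volume, each of variance $\sigma^2$, and one observes
\[
 dY(x)=f(x)\,dx+\sigma n^{-1/2}\,dZ(x),
\]
where $dZ$ is standard Gaussian white noise.

Fix an integer $p\ge2$. Let $\F$ consist of the smooth functions whose $p$th derivative in every unit direction is at most $1$ in modulus, together with their locally uniform limits. We assume $f\in L\F$. This is the H\"older class of order $p$; for $p=2$ the assumption says that $\nabla f$ is $L$-Lipschitz.

A {\em kernel} is a bounded measurable function $K$ with finite absolute moments of all orders. The linear estimate $\int K\,dY$ has maximal mean square error (MSE) $L^2b(K)^2+\sigma^2V(K)/n$, where
\[
 b(K)=\sup_{f\in\F}\Big|\int Kf-f(0)\Big|,\qquad V(K)=\int K^2 .
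\]
A {\em weighting} is a non-negative kernel $W$ with $\int W>0$. It is {\em radial} if it depends only on $|x|$, and {\em elliptical} if it depends only on $|Ax|$ for some invertible matrix $A$. Local polynomial regression (LPR) of degree $k$ minimizes $\int WP^2\,dx-2\int WP\,dY$ over polynomials $P$ of degree at most $k$ and reports $P(0)$. This is a linear estimate with kernel $K=WQ$. The {\em factor polynomial} $Q$ is the unique polynomial of degree at most $k$ for which the {\em moment conditions} hold:
\begin{equation}\label{mom}
 \int KP=P(0)\qquad\text{whenever }\deg P\le k .
\end{equation}

Sidorenko and Riedel (1993a) proved that, on the line, a kernel satisfying the moment conditions comes from an LPR exactly when it changes sign at most $k$ times. (The cubic case goes back to Henderson; see Loader (1999).) Their uniqueness argument works in any dimension: {\em a product $WQ$ with $\deg Q\le k$ that satisfies \eqref{mom} is the kernel of the LPR with weighting $W$.} To use LPR is therefore to accept a restriction on the signs of the kernel. We ask what this restriction costs, and which weightings make the cost least.

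Earlier results suggest that the cost is small and that the standard weightings are adequate. Fan (1993) and Fan et al.\ (1997) showed that local linear regression with weighting $(1-|x|^2)_+$ is minimax among linear estimators in every dimension. Their class bounds only the Taylor remainder at the estimation point, and so contains discontinuous functions. For H\"older classes on the line, Armstrong and Koles\'ar (2020) found the usual weightings to be highly efficient. Young, Shah and Samworth (2026) bound the ratio of the risk of a local polynomial method to the minimax risk by a constant depending on the smoothness and on $d$; the constant is at most $1.69$ for H\"older exponents up to $1$. Young (2026) studies the limit of the pointwise minimax risk as $d\to\infty$ for exponents up to $2$. A limit of the risk determines the necessary amount of data only within a factor $e^{o(d)}$. We determine it within a constant factor, for every integer $p\ge2$.

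Throughout, $c$ and $C$ are positive constants that depend only on $p$, and $X\asymp Y$ means $cY\le X\le CY$. The volume of the unit ball is $\omega_d$. Put $m=\lfloor (p-1)/2\rfloor$ and
\[
 \alpha=\binom{p/2-1}{m},\qquad
 \beta=1+2\sum_{j=1}^{\lfloor p/2\rfloor}(-1)^j\cos^p\frac{j\pi}{p+1},\qquad
 B=\frac{\beta}{p!},\qquad \gamma=\Big(\frac\alpha\beta\Big)^{1/p}.
\]
Lemma~1 shows that $\gamma>1$ and that $\gamma\to2$ as $p\to\infty$. For $p=2$ we have $\gamma=\sqrt2$.

Given an accuracy $\varepsilon>0$, define $\rho$ by $LB\rho^p=\varepsilon$. For a family of estimators, take the infimum of those $n$ at which some member has maximal MSE at most $\varepsilon^2$. The {\em cost} of the family is this $n$ in dimensionless form:
\begin{equation}\label{cost}
 N=n\,\omega_d\rho^d\,\varepsilon^2/\sigma^2 .
\end{equation}
Thus a ratio of costs is a ratio of sample sizes.

\head{Theorem 1.} {\em Let $p\ge2$ and $d\ge2$.
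\begin{itemize}
\item[(a)] The family of all estimators, linear or not, has cost $\asymp d^{2p-1}$.
\item[(b)] The family of LPRs of degree $p-1$, with arbitrary weightings, has cost $\asymp d^{2p}$.
\item[(c)] The family of LPRs of degree $p-1$ with elliptical weightings has cost $\asymp d^{2m+1}\gamma^d$. So does the family with radial weightings.
\end{itemize}
Parts (a) and (b) remain true when $Y$ is observed only on a closed half-space containing the origin.}

\medskip
At fixed $n,L,\sigma$, formula \eqref{cost} makes $\varepsilon^2$ proportional to $N^{2p/(2p+d)}$. Call the minimax MSE divided by the least maximal MSE in a family the {\em efficiency} of the family. We obtain

\head{Corollary 1.} {\em Let $Y$ be observed on $\R^d$, let $p$ be fixed, and let $d\to\infty$. The minimax MSE is
\[
 \Big(1+O\Big(\frac{\log d}{d}\Big)\Big)\,(LB)^{\frac{2d}{2p+d}}
 \Big(\frac{\sigma^2}{n\omega_d}\Big)^{\frac{2p}{2p+d}} .
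\]
The efficiency of LPR of degree $p-1$ tends to $1$. With elliptical weightings only, it tends to $(\beta/\alpha)^2$, which is $1/4$ for $p=2$ and $(1-3\sqrt5/8)^2\approx0.026$ for $p=4$.}

\medskip
Write $x=(x_1,y)$ with $y\in\R^{d-1}$. The weighting that attains the order in (b) is comparable to the indicator of the ring
\[
 1-\eta/d\le \sqrt d\,x_1\le1,\qquad 1-1/d\le|y|\le1 ,
\]
where $\eta>0$ depends only on $p$. It ignores all data near the estimation point and all data with $x_1\le0$. Sidorenko and Riedel (1993b) sought weightings that stay optimal as the estimation point moves from the interior to the boundary. For a flat boundary, this one weighting has the optimal order at every distance.

The reason for the theorem can be described informally. Almost all the data in a ball lie in a thin outer shell, so every estimate is an extrapolation from the shell to the center. The best extrapolation uses $p-1$ radial derivatives, and its kernel changes sign $p-1$ times across the shell. A radial factor polynomial allows only $m$ sign changes. A polynomial in $x_1$ allows $p-1$, but only a fraction $1/d$ of the shell is close enough to its zeros to be of use. Lemma~5 shows that no factor polynomial of degree $p-1$ does better.

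We do not compute the constants in Theorem~1, and we make no claim about the dimension at which the ring overtakes the ball.

\section{Non-Optimality of the Quadratic Weighting}

On the line, the weighting $1-x^2$ yields the best kernel with the fewest possible sign changes (Granovsky and M\"uller (1989), Fan et al.\ (1997)). The second of these papers also treats local linear fits in $d$ variables. We identify the best elliptical weighting for every odd degree, and show that asymmetry already helps when $d$ is small.

\head{Theorem 2.} {\em Let $p$ be even and $d\ge2$. Consider LPR of degree $p-1$, each weighting being used with its best bandwidth. Among elliptical weightings, $(1-|x|^2)_+$ has the least cost. Some non-elliptical weighting has a strictly smaller cost.}

\medskip
The improvement starts from the device in Theorem~2 of Sidorenko and Riedel (1993a). Dividing the weighting by $1-x_1$ and multiplying the factor polynomial by $1-x_1$ leaves the kernel unchanged. The new factor polynomial, however, permits one more lobe beyond the plane $x_1=1$.

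For $p=2$, the lower bounds in Theorems 1(c) and 2 hold for all non-negative kernels. Indeed, averaging over rotations increases neither $b$ nor $V$, and a non-negative radial kernel of integral one is its own local linear kernel. This covers local linear regression with any weighting such that $W(-x)=W(x)$, including the usual product weightings.

\section{Choice of the Degree}

The degree $p-1$ is the customary one for the class $\F$. One might hope to avoid the losses in Theorem~1 by raising it. For even $p$, this succeeds only when $p=2$.

\head{Theorem 3.} {\em
(a) Let $p\ge4$ be even. There is $\gamma'>1$, depending only on $p$, such that the family of all LPRs of degree at least $p$ has cost at least $c\,\gamma'^{\,d}$.

(b) Let $p=2$. With the best bandwidth, the unweighted quadratic fit on a ball has cost $\asymp d^3$, and the unweighted linear fit on the cap $\{|y|^2\le\sqrt d\,x_1\le1\}$ has cost $\asymp d^4$.}

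\medskip
The two fits in (b) attain the orders in Theorem 1(a) and 1(b). An LPR of degree below $p-1$ with $b(K)<\infty$ satisfies \eqref{mom} for $k=p-1$, so it is also an LPR of degree $p-1$ with the same weighting. Hence

\head{Corollary 2.} {\em Let $p\ge4$ be even, and allow LPRs of all degrees. The best of them needs $\asymp d$ times the minimax amount of data. Those with elliptical weightings need more by a factor exponential in $d$.}

\medskip
For odd $p$, degrees above $p-1$ are not treated here.

\section*{Appendix. Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $\delta=1/d$. Replacing $K$ by $h^{-d}K(\cdot/h)$ multiplies $b$ by $h^p$ and $V$ by $h^{-d}$. Set $Lh^pb(K)=\tau\varepsilon$ and solve for $n$. The cost of $K$ with its best bandwidth is then seen to be
\begin{equation}\label{NK}
 N(K)=\frac{\omega_dV(K)\,(b(K)/B)^{d/p}}{\max_{0<\tau<1}\tau^{d/p}(1-\tau^2)}
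 \asymp d\,\omega_d\,V(K)\Big(\frac{b(K)}{B}\Big)^{d/p}.
\end{equation}
We may therefore rescale a kernel freely, and a factor $1+O(\delta)$ in $b$ changes the cost by a bounded factor. In upper bounds for $b$ it suffices to consider smooth $f$. We also use
\begin{equation}\label{vol}
 \int(1-|x|)_+^j\,dx\le j!\,\omega_d\,\delta^j,\qquad \omega_{d-1}\ge c\sqrt d\,\omega_d .
\end{equation}

The first lemma collects classical facts about the perfect B-spline; see Schoenberg (1971). Recall that a B-spline is unimodal and is positive inside its support. One of degree $p$ and integral $1$ is at most $p+1$ divided by the length of its support (Curry and Schoenberg (1966)).

Let $\xi_j=\cos(j\pi/(p+1))$ for $1\le j\le p$, and let $\psi(t)={\rm sign}\prod_j(t-\xi_j)$. By the theorem of Korkin and Zolotarev, $\psi$ is orthogonal on $[-1,1]$ to the polynomials of degree below $p$, and $\int_{-1}^1t^p\psi=2^{1-p}$ (DeVore and Lorentz (1993), Chapter 3). Let $S$ be $t_+^{p-1}/(p-1)!$ minus its interpolating polynomial at the $\xi_j$, and put
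\begin{equation}\label{gdef}
 g(s)=\int_{-1}^1\frac{(t-s)_+^{p-1}}{(p-1)!}\,\psi(t)\,dt .
\end{equation}

\head{Lemma 1.} {\em The function $g$ is even, $|g^{(p)}|\le1$, and $|g(s)|\le(1-|s|)_+^p/p!$. We have $g(0)=2\int_0^1|S|=B$, and $S>0$ on $(\xi_1,1]$. There is a functional $\lambda(\varphi)=\sum_{j<p}\lambda_j\varphi^{(j)}(1)$, with $\lambda_0=1$, such that every smooth even $\varphi$ satisfies
\begin{equation}\label{peano}
 \varphi(0)=\lambda(\varphi)+2(-1)^p\int_0^1S\varphi^{(p)} .
\end{equation}
Finally, $2^{-p}\le\beta\le(p+1)2^{-p}$, $\gamma>1$, and $\gamma\to2$ as $p\to\infty$.}

\head{Proof.} By orthogonality, $g$ vanishes outside $(-1,1)$. Inside, $g^{(p)}=(-1)^p\psi$, which has the parity of $p$. This gives the first three claims, and direct integration gives $g(0)=B$.

The ratio $S(t)/\prod_j(t-\xi_j)$ is a divided difference of the truncated power. It is thus a positive multiple of the value at $0$ of the B-spline with knots $\xi_1,\dots,\xi_p,t$, and this value is positive. So $S$ has the sign of $\psi$, and $g(0)=\int_{-1}^1S\psi=\int_{-1}^1|S|$.

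Since $t_+^{p-1}-(-1)^p(-t)_+^{p-1}$ is a polynomial, $S(-t)=(-1)^pS(t)$. Also $S^{(p)}$ is the unit mass at $0$. Integrating $\int_{-1}^1S\varphi^{(p)}$ by parts gives \eqref{peano}, and $\varphi=1$ gives $\lambda_0=1$.

The spline $g$ has degree $p$, compact support and $p+2$ knots, so it is a multiple of a B-spline. Its integral is $2^{1-p}/p!$ and its maximum is $g(0)$. The bounds on $\beta$ follow. For even $p$ we have $\alpha=1>\beta$. For odd $p$ we have $\alpha=\binom{2m}{m}4^{-m}$, which exceeds $(p+1)2^{-p}=(m+1)4^{-m}$ when $m\ge2$. For $p=3$ we have $\beta=1-2^{-1/2}<1/2=\alpha$. Since $1/p\le\alpha\le1$, we get $\gamma\to2$. \hfill$\Box$

\head{Lemma 2.} {\em If $\varphi$ is even on $\R$ and $\varphi^{(p-1)}$ is $1$-Lipschitz, then $\varphi(|x|)\in\F$.}

\head{Proof.} Continue $\varphi$ outside a large interval by its Taylor polynomials of degree $p-1$, cut it off at a much larger scale, and mollify. This preserves $|\varphi^{(p)}|\le1$. We may therefore assume that $\varphi$ is smooth and compactly supported. Then $\varphi(s)=\Phi(s^2)$ with $\Phi$ smooth (Whitney (1943)).

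On a line at distance $\sqrt{2t}$ from the origin, $\varphi(|x|)$ equals $U(t,s)=\Phi(2t+s^2)$, where $s$ is arc length. We have $U_t=U_s/s=\int_0^1U_{ss}(t,\tau s)\,d\tau$. So $G=\partial_s^pU$ satisfies $G_t=\int_0^1\tau^pG_{ss}(t,\tau s)\,d\tau$. At $s=0$ this equals $G_{ss}/(p+1)$. For $s\ne0$, two integrations by parts give
\[
 s^2G_t=sG_s+p(p-1)\int_0^1\tau^{p-2}\big(G(t,\tau s)-G(t,s)\big)\,d\tau .
\]
Hence $G_t\le0$ at every global maximum of $G(t,\cdot)$. For $\eta>0$, the function $G-\eta t$ therefore has no global maximum with $t>0$. Since $G$ has compact support in $t\ge0$ and $G(0,\cdot)\le1$, it follows that $G\le1$. The same argument applies to $-G$. \hfill$\Box$

\medskip
We next move the point at which $\lambda$ reads the derivatives. For a function $F(u,s)$, let $T$ be its Taylor polynomial of degree $p-1$ at $(a,1)$, and put
\[
 \Lambda_aF=\lambda\big(T(0,\cdot)\big)
 =\sum_{i+j<p}\lambda_j\frac{(-a)^i}{i!}\,\partial_u^i\partial_s^jF(a,1).
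\]
It is essential that the additional error is of second order in $a$.

\head{Lemma 3.} {\em Let $F$ be smooth on $\R^2$ and even in $s$, with $p$th directional derivatives bounded by $1$. For $0<a\le1$,
$\;|\Lambda_aF-F(0,0)|\le B+Ca^2$.}

\head{Proof.} Fix $\xi\in(\xi_1,1)$ and a smooth $\chi:[0,1]\to[0,1]$ with $\chi=0$ on $[0,\xi]$ and $\chi(1)=1$. Put
\[
 R=F-T,\qquad \Gamma(s)=(a\chi(s),s),\qquad \varphi(s)=T(0,s)+R(\Gamma(s)).
\]
On $[0,\xi]$ we have $\varphi(s)=F(0,s)$. So $\varphi$ has a smooth even extension, and $|\varphi^{(p)}|\le1$ on $[0,\xi]$. Since $R$ vanishes to order $p$ at $\Gamma(1)$, we have $\lambda(\varphi)=\Lambda_aF$. By \eqref{peano}, it remains to bound $2\int_\xi^1|S\varphi^{(p)}|$ by $2\int_\xi^1|S|+Ca^2$.

All derivatives of $R$ of order at most $p$ are bounded by $C$ on $[0,1]^2$. Put $A=(\partial_s^pR)\circ\Gamma$, $H_j=(\partial_u\partial_s^jR)\circ\Gamma$ and $H=H_{p-1}$. The chain rule gives
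\[
 |\varphi^{(p)}|\le|A|+Ca\sum_{j\le p-1}|H_j|+Ca^2 .
\]
For $j\le p-2$ we have $H_j(1)=0$ and $H_j'=H_{j+1}+O(a)$. Hence $|H_j|\le\int_\xi^1|H|+Ca$ on $[\xi,1]$ for these $j$.

The $p$th derivative of $F$ at $\Gamma(s)$ in the direction $(\sin\theta,\cos\theta)$ is a trigonometric polynomial $\tau(\theta)$ of degree at most $p$. It satisfies $|\tau|\le1$, $\tau(0)=A$ and $\tau'(0)=pH$. Szeg\H{o}'s inequality $\tau'^2+p^2\tau^2\le p^2$ (DeVore and Lorentz (1993), Chapter 4) gives $|A|\le1-H^2/2$. Therefore
\[
 2\int_\xi^1|S\varphi^{(p)}|\le2\int_\xi^1|S|+\int_\xi^1\big(Ca|H|-|S|H^2\big)+Ca^2 .
\]
Since $|S|\ge c$ on $[\xi,1]$, the middle integrand is at most $Ca^2$. \hfill$\Box$

\medskip
The next lemma is a two-point variant of the inequality of Carbery and Wright (2001), and like theirs it is proved by reduction to one dimension. We use the localization lemma of Lov\'asz and Simonovits (1993); see also Kannan, Lov\'asz and Simonovits (1995). It implies the following. {\em If two bounded lower semicontinuous functions on an open ball have positive integrals, then both have positive means under some log-concave probability measure carried by a chord of the ball or by one of its points.} In Lemmas 4 and 5, $1\le k\le p-1$.

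\head{Lemma 4.} {\em Let $X$ be uniform on the unit ball, and let $P$ be a real polynomial of degree at most $k$. For all $\eta>0$,
$\;\Pr\big(|P(X)|<\eta^k|P(-X)|\big)\le C\eta$.}

\head{Proof.} First let $t$ be a real log-concave variable with mean $0$ and variance $1$. Its density is at most $Ce^{-c|t|}$. Consequently, on polynomials of degree at most $k$, the norm $\E|q(t)|$ is uniformly equivalent to the largest coefficient.

Let $q(t)=q_0\prod_i(t-z_i)$ and $\tilde q$ be two such polynomials with $\E|\tilde q|<2\E|q|$. Then
\[
 |\tilde q(t)|\le C(2+|t|)^k|q_0|\prod_i(1+|z_i|),\qquad
 \frac{|t-z_i|}{1+|z_i|}\ge\frac{\min(1,|t-z_i|)}{2+|t|}.
\]
So $|q(t)|<\eta^k|\tilde q(t)|$ forces $\min(1,\min_i|t-z_i|)\le C\eta(2+|t|)^2$. Within $[j,j+1]$, this set has length at most $C\eta(3+|j|)^2$. Summing over the integers $j$ against the density bound shows that its probability is at most $C_0\eta$.

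For the lemma we may assume $P\ne0$ and $\eta\le1/2$. Suppose that the open set $\Omega=\{|P(x)|<\eta^k|P(-x)|\}$ has probability above $C_0\eta$. Then $1_\Omega-C_0\eta$ and $2|P(x)|-|P(-x)|$ both have positive integrals over the ball. They cannot both be positive at one point. By the first part, they cannot both have positive means on a chord. This contradicts the localization lemma. \hfill$\Box$

\head{Lemma 5.} {\em Let $Q$ be a real polynomial of degree at most $k$ with $Q(0)=1$, and let $M\ge1$. Then
\[
 {\rm vol}\{x:\ 1-\delta\le|x|\le1,\ |Q(x)|\le M\delta^k\}\le CM\delta\,\omega_d .
\]}

\head{Proof.} We may assume $d\ge8$. Let $r\theta$ be uniform on the shell, with $|\theta|=1$. Then $r$ and $\theta$ are independent, the density of $r$ is at most $C/\delta$, and the shell holds at least half the volume of the ball.

Write $Q(r\theta)=\prod_{i=1}^k(1-r\zeta_i)$ with complex $\zeta_i=\zeta_i(\theta)$, some of which may vanish. Define the following functions of $\theta$:
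\begin{align*}
 j&=\#\{i:|1-\zeta_i|\le4\delta\}, & \Delta&=\prod_i\max(1,|1-\zeta_i|/\delta),\\
 J&=\#\{i:|1-\zeta_i|\le1/2\}, & A&=\prod_i\max(1,|1-\zeta_i|).
\end{align*}
Note that $j\le J$. If $|1-\zeta_i|>4\delta$, then $|1-r\zeta_i|\ge|1-\zeta_i|/4$. Hence
\[
 |Q(r\theta)|\ge c\,\delta^k\Delta\prod_{|1-\zeta_i|\le4\delta}\frac{|r^{-1}-\zeta_i|}{\delta}.
\]
Let $\pi(\theta)$ be the probability, given $\theta$, that $|Q(r\theta)|\le M\delta^k$. It follows that
\begin{equation}\label{ray}
 \pi\le CM\Delta^{-1/j}\ \text{ if }j\ge1,\qquad
 \pi=0\ \text{ if }j=0\text{ and }\Delta>CM .
\end{equation}

We claim that, for $1\le l\le k$ and $T\ge1$,
\begin{equation}\label{dir}
 \Pr(J\ge l,\ \Delta\le TA)\le C\delta\,T^{1/l}.
\end{equation}
Let $Q_i$ be the homogeneous part of $Q$ of degree $i$, and put $P_\nu=\sum_{i\le\nu}\binom{k-i}{\nu-i}Q_i$. Then $\deg P_\nu\le\nu$, and $P_\nu(\pm r\theta)$ is the $\nu$th elementary symmetric function of the numbers $1\mp r\zeta_i$. Since $|1-r\zeta_i|\le\delta+|1-\zeta_i|$, we have
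\[
 |P_\nu(r\theta)|\le C\delta^\nu\Delta .
\]
Now put $w_i=1+r\zeta_i$ and $G(z)=\prod_i(1+w_iz)=\sum_\nu P_\nu(-r\theta)z^\nu$. If $J\ge l$, then at least $l$ of the $w_i$ have modulus at least $1$, so $G$ has $l$ roots in the closed unit disc. Divide $G$ by the monic polynomial with these roots. The divisor has bounded coefficients, and long division computes the quotient from the coefficients of $z^l,\dots,z^k$ alone. So every coefficient of $G$ is at most $C\max_{\nu\ge l}|P_\nu(-r\theta)|$ in modulus. On the other hand, Jensen's formula gives $\max_{|z|=1}|G|\ge\prod_i\max(1,|w_i|)\ge cA$. Thus
\[
 \max_{\nu\ge l}|P_\nu(-r\theta)|\ge cA .
\]
On the event in \eqref{dir}, some $\nu\in[l,k]$ therefore has $|P_\nu(r\theta)|<CT\delta^\nu|P_\nu(-r\theta)|$. Lemma~4, applied to each $P_\nu$ with degree $\nu$, proves \eqref{dir}.

We must show $\E\pi\le CM\delta$. There are boundedly many pairs $(j,J)$, and we use \eqref{ray} and \eqref{dir} for each.
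\begin{itemize}
\item If $J=0$, then $\Delta\ge1/(2\delta)$. So $\pi=0$ unless $M\delta\ge c$, and in that case the lemma is trivial.
\item If $j=0<J$, the contribution is at most $\Pr(J\ge1,\Delta\le CM)\le CM\delta$.
\item If $0<j<J$, split according to $T\le\Delta<2T$ with $T=1,2,4,\dots$, and take $l=j+1$. The contribution is at most $CM\delta\sum_TT^{1/(j+1)-1/j}\le CM\delta$.
\item If $0<j=J$, then $\Delta\asymp\delta^{j-k}A$. So $\pi\le CM\delta^{(k-j)/j}$, while this case has probability at most $C\delta\cdot\delta^{(j-k)/j}$. The product is at most $CM\delta$. \hfill$\Box$
\end{itemize}

The last lemma is a variant of Jacobi's representation of a least squares fit as an average of interpolants. Here the average involves no cancellation. For $0<r_0<\dots<r_m$ write
\[
 z_j=r_j^2,\qquad \ell_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j},\qquad D=(-1)^m\sum_j\ell_jr_j^p .
\]
The $\ell_j$ are the Lagrange weights for extrapolation to $z=0$, and $\ell_j$ has sign $(-1)^j$. Also, $D$ is $\prod_jz_j$ times the divided difference of $z^{p/2-1}$ at the $z_j$. So $D=\alpha\,\bar z^{\,p/2-1-m}\prod_jz_j$ for some $\bar z\in[z_0,z_m]$, and
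\begin{equation}\label{D}
 \alpha\,r_0^{p-1}r_m\le D\le\alpha\,r_m^p,\qquad D=\prod_jz_j\ \text{ for even }p .
\end{equation}

\head{Lemma 6.} {\em Let $K=WQ$ be the kernel of an LPR of degree $p-1$ with radial $W$. Then $Q=q(|x|^2)$, where $q$ has degree $m$ and $m$ simple positive roots. There are random radii $r_0<\dots<r_m$, taken in the support of $W$, whose squares are separated by these roots, such that
\[
 \int K\varphi(|x|)=\E\sum_j\ell_j\varphi(r_j),\qquad
 \int|K|\varphi(|x|)=\E\sum_j|\ell_j|\varphi(r_j)
\]
for all $\varphi$ of polynomial growth. Moreover $p!\,b(K)=\big|\int K|x|^p\big|=\E D$.}

\head{Proof.} By uniqueness $Q$ is radial, so $Q=q(|x|^2)$ with $\deg q\le m$. Let $\mu$ be the image of $W\,dx$ under $z=|x|^2$. By \eqref{mom}, $q$ is orthogonal in $L^2(z\,d\mu)$ to the polynomials of degree below $m$. So the measure $q\mu$ changes sign $m$ times, and the roots of $q$ cut $(0,\infty)$ into $m+1$ intervals of positive mass.

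Let $\nu_j$ be the normalized restriction of $|q|\mu$ to the $j$th interval. Draw $(z_0,\dots,z_m)$ with density proportional to $\Pi=\prod_{i<j}(z_j-z_i)$ with respect to $\nu_0\times\dots\times\nu_m$. The product $\Pi\ell_j$ does not depend on $z_j$. Hence the functional $\varphi\mapsto\E\sum_j\ell_j\varphi(\sqrt{z_j})$ is given by a linear combination of the $\nu_j$. The measure $q\mu$ is also such a combination, and the two have the same moments of orders $0,\dots,m$. They coincide because $\det(\int z^i\,d\nu_j)=\int\Pi\,d\nu_0\cdots d\nu_m>0$. The formula for $|K|$ follows, since each $\ell_j$ has a fixed sign.

The spherical mean $\varphi$ of a smooth $f\in\F$ is even and has $|\varphi^{(p)}|\le1$. The sum $\sum_j\ell_j\varphi(r_j)$ is the value at $0$ of the polynomial interpolating $\varphi$ at the points $\pm r_j$. Its error is $\pm\int H\varphi^{(2m+2)}$, where $H$ is a positive multiple of the even B-spline with knots $0,\pm r_j$. For even $p=2m+2$, the modulus of the error is largest when $\varphi^{(p)}=1$. For odd $p=2m+1$, the error is $\mp\int H'\varphi^{(p)}$, and its modulus is largest when $\varphi^{(p)}={\rm sign}\,s$. In both cases the extremal function is $|s|^p/p!$, so $b(K)\le\E D/p!$. Equality holds because $|x|^p/p!\in\F$ by Lemma~2. \hfill$\Box$

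\head{Proof of Theorem 1.} We prove the lower bounds for observations on all of $\R^d$. The kernels constructed for (a) and (b) are supported in $x_1>0$. After a rotation, this gives the statement about half-spaces.

\medskip\noindent{\em Lower bound in (a).} We use a two-point subproblem, in the manner of Donoho and Liu (1991). Let $f(x)=Lh^pg(|x|/h)$ with $h^p=(1+\delta)\rho^p$. Then $\pm f\in L\F$ by Lemma~2, and $f(0)=(1+\delta)\varepsilon$. By \eqref{vol} and \eqref{cost},
\[
 t:=n\sigma^{-2}\int f^2\le CN\delta^{2p}.
\]
Under the uniform prior on $\pm f$, the Bayes risk is $f(0)^2(1-\E\tanh^2U)$, where $U$ is normal with mean and variance $t$. This is at least $(1+\delta)^2\varepsilon^2(1-t-t^2)$. It can be at most $\varepsilon^2$ only if $t\ge c\delta$. Hence $N\ge c\,d^{2p-1}$.

\medskip\noindent{\em Lower bound in (b).} Let $K=WQ$. By \eqref{mom}, $Q(0)=\int WQ^2>0$. So $\bar Q=Q/Q(0)$ satisfies
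\[
 \int|K|\,|\bar Q|=\int K\bar Q=1 .
\]
Rescale so that $b(K)=(1-\delta)B$. Testing on $g(|x|)$ gives $\int|K|G\ge1$, where $G=|g(|x|)|/(\delta B)$. Let $\Omega=\{|\bar Q|\le2G\}$. The complement of $\Omega$ contributes at most $1/2$ to this integral. By the Cauchy--Schwarz inequality,
\[
 V(K)\int_\Omega G^2\ge1/4 .
\]
For $i\ge1$ consider the shell $(1-\delta)^i\le|x|\le(1-\delta)^{i-1}$. On it, $G\le Ci^p\delta^{p-1}$. Apply Lemma~5 to $\bar Q((1-\delta)^{i-1}x)$ with $k=p-1$. It shows that $\Omega$ meets this shell in volume at most $Ce^{-i}i^p\delta\,\omega_d$. Summing over $i$ gives $\int_\Omega G^2\le C\delta^{2p-1}\omega_d$. By \eqref{NK}, $N(K)\ge c\,d^{2p}$.

\medskip\noindent{\em Upper bound in (b).} Let $\frac12d^{-1/2}\le a\le d^{-1/2}$, and let $\eta\in(0,1/2]$ be chosen below. Introduce coordinates $(v,w)\in[0,1]^2$ by
\[
 u=a(1-\eta\delta v),\qquad s=1-\delta w .
\]
For $i+j<p$, the definition of $\Lambda_a$ gives
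\[
 (\eta\delta)^{p-1}\Lambda_a(v^iw^j)=(-1)^jj!\,\lambda_j\,\eta^{p-1-i}\delta^{p-1-i-j}.
\]
This is $1$ for $i=p-1$ and $O(\eta)$ otherwise. Let $P(v)$ be the Legendre polynomial of degree $p-1$ on $[0,1]$, normalized by $\int_0^1Pv^{p-1}=1$. For the same monomials, $\iint Pv^iw^j$ is $1$ for $i=p-1$ and $0$ otherwise.

The form $\iint P^2R_1R_2$ is a fixed inner product on the polynomials in $(v,w)$ of degree below $p$. So there is such a polynomial $R$, with $|R|\le C\eta$ on the square, for which
\[
 \kappa=(\eta\delta)^{1-p}P\,(1+PR)
\]
satisfies $\iint\kappa T\,dv\,dw=\Lambda_aT$ for every polynomial $T$ of degree below $p$. Fix $\eta$, depending only on $p$, so that $|PR|\le1/2$. With $u=x_1$ and $s=|y|$, define
\[
 K_a(x)=\frac{\kappa(v,w)}{\eta a\delta^2(d-1)\omega_{d-1}s^{d-2}}
\]
when $(v,w)\in[0,1]^2$, and $K_a=0$ elsewhere. The denominator is the Jacobian. Thus $K_a$ is a weighting times $P(v)$, and $P(v)$ is a polynomial of degree $p-1$ in $x_1$.

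For smooth $f\in\F$, let $F(u,s)$ be the mean of $f(u,s\theta)$ over unit vectors $\theta\in\R^{d-1}$. Then $F$ satisfies the hypotheses of Lemma~3, and $F(0,0)=f(0)$. On the square, $F$ differs by at most $C\delta^p$ from its Taylor polynomial at $(a,1)$, and $|\kappa|\le C\delta^{1-p}$. Hence
\[
 \int K_af=\iint\kappa F\,dv\,dw=\Lambda_aF+O(\delta).
\]
Lemma~3 now gives $b(K_a)\le B+C\delta$. Since $\F$ contains all polynomials of degree below $p$, finiteness of $b$ implies \eqref{mom}. So $K_a$ is the kernel of an LPR of degree $p-1$. Finally, $s^{d-2}\ge1/4$ and \eqref{vol} give
\[
 V(K_a)\le\frac{C\delta^{2-2p}}{a\,\delta\,\omega_{d-1}}\le\frac{Cd^{2p-1}}{\omega_d}.
\]
By \eqref{NK}, $N(K_a)\le Cd^{2p}$.

\medskip\noindent{\em Upper bound in (a).} Average the $d$ kernels $K_a$ with $a=d^{-1/2}(1-i\delta/2)$, $0\le i<d$. Their supports overlap only in null sets. The bound on $b$ is unchanged, and the bound on $V$ is divided by $d$.

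\medskip\noindent{\em Lower bound in (c).} An elliptical weighting has kernel $K(x)=K_0(Ax)$, where $|\det A|=1$ and $K_0$ comes from a radial weighting. Then $V(K)=V(K_0)$. With $\theta$ uniform on the sphere, Lemma~6 gives
\[
 p!\,b(K)\ge\Big|\int K|x|^p\Big|=p!\,b(K_0)\,\E|A^{-1}\theta|^p\ge p!\,b(K_0).
\]
The last step uses Jensen's inequality and the arithmetic--geometric mean inequality for the squared singular values of $A^{-1}$. So it suffices to treat radial weightings.

Rescale so that $p!\,b(K)=\E D=(1-\delta)\alpha$. By \eqref{D}, $\delta\le\E(1-r_0^{p-1}r_m)_+$. Suppose $r_0^{p-1}r_m<1$. Then $r_0<1$ and $z_0/z_j\ge r_0^{2p}$, so that
\[
 \ell_0=\prod_{j\ge1}(1-z_0/z_j)^{-1}\ge\big(2p(1-r_0)\big)^{-m}.
\]
In that case $1-r_0^{p-1}r_m\le p(1-r_0)\le C\ell_0(1-r_0)^{m+1}$. By Lemma~6 and \eqref{vol},
\[
 \delta\le C\int|K|\,(1-|x|)_+^{m+1}\le C\delta^{m+1}\sqrt{\omega_dV(K)} .
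\]
Now \eqref{NK} gives $N(K)\ge c\,d^{2m+1}\gamma^d$.

\medskip\noindent{\em Upper bound in (c).} Let $W$ be the indicator of the unit ball. Then $p!\,b(K)\le\alpha$ by Lemma~6 and \eqref{D}, and $V(K)=\int WQ^2=q(0)$. Since $q$ has degree $m$,
\[
 q(0)^2\le C\delta^{-2m-1}\int_{1-\delta}^1q(z)^2\,dz\le C\delta^{-2m}\,V(K)/\omega_d .
\]
So $\omega_dV(K)\le Cd^{2m}$, and \eqref{NK} completes the proof. \hfill$\Box$

\head{Proof of Theorem 2.} Let $K_*=(1-|x|^2)_+\,q(|x|^2)$ be the kernel of the quadratic weighting. By Lemma~6, $q$ has $m$ simple roots in $(0,1)$, and $q(0)>0$ as before. On the unit ball, $K_*$ is thus a positive multiple of $P(|x|^2)$, where $P$ has leading term $(-z)^{m+1}$ and $m+1$ distinct roots in $(0,1]$. Put $G(z)=|P(z)|$ for $z\le1$ and $G(z)=0$ for $z>1$. We claim that, for all $0<z_0<\dots<z_m$,
\begin{equation}\label{exch}
 \Phi:=\prod_jz_j+\sum_j|\ell_j|G(z_j)\ \ge\ P(0).
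\end{equation}
Every polynomial $R$ with leading term $(-z)^{m+1}$ satisfies
\begin{equation}\label{lag}
 R(0)=\prod_jz_j+\sum_j\ell_jR(z_j).
\end{equation}
Adjoin the roots of $P$ to the given nodes, and pass to a subset of $m+1$ points that minimizes $\Phi$. It suffices to prove \eqref{exch} for this subset. If $z_m\le1$, take $R=P$ in \eqref{lag}.

If $z_m>1$, choose $R$ with $R(z_j)=(-1)^jG(z_j)$, so that $R(0)=\Phi$. Let $t$ be a root of $P$. If $t$ is a node, then $R(t)=0$. Otherwise, replace a neighboring node $z_j$ by $t$. By \eqref{lag} for the new nodes, $\Phi$ changes by a positive multiple of $-(-1)^jR(t)$. Minimality gives $(-1)^jR(t)\le0$. This excludes $t<z_0$, because there every term in the Lagrange formula for $R(t)$ is non-negative and $\prod_j(z_j-t)>0$. So $t$ has two neighbors, and $R(t)=0$. Hence $R=P$, which proves \eqref{exch}.

As in Theorem 1(c), we need only compare $K_*$ with a kernel $K$ that comes from a radial weighting. Rescale so that $b(K)=b(K_*)$. Taking expectations in \eqref{exch} and using Lemma~6, we get
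\[
 P(0)-p!\,b(K_*)\le\int|K|\,G(|x|^2)\le\Big(V(K)\int G(|x|^2)^2\Big)^{1/2}.
\]
For $K=K_*$ both inequalities are equalities, by \eqref{lag} with $R=P$. So $V(K)\ge V(K_*)$.

To improve on $K_*$, take a small $\eta>0$. Let $\chi_j$, $0\le j\le p$, be the uniform probability density on the ball of radius $\eta^2$ about $(1+\eta/2-j\eta,0,\dots,0)$. Then $\chi_0$ is supported in $x_1>1$, and the others are supported in the open unit ball. Put $H=\sum_j(-1)^j\binom pj\chi_j$. This is an average of $p$th differences, so $|\int Hf|\le\eta^p$ for $f\in\F$. Applying this to a multiple of the polynomial $(1-|x|^2)q(|x|^2)$ gives
\[
 \int HK_*=-\int\chi_0\,(1-|x|^2)\,q(|x|^2)+O(\eta^p)=\eta\,q(1)+O(\eta^2).
\]
Here $q(1)\ne0$, and in this paragraph constants may depend on $d$. For $K=K_*-\tau q(1)H$ with $\tau>0$, we obtain
\[
 V(K)=V(K_*)-2\tau\eta\,q(1)^2+O(\tau\eta^2)+\tau^2q(1)^2V(H),\qquad
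 b(K)\le b(K_*)+O(\tau\eta^2).
\]
Choose first $\eta$ and then $\tau$ small. By \eqref{NK}, $N(K)<N(K_*)$. The polynomial $Q=(1-x_1)q(|x|^2)$ has degree $p-1$. Inside the ball, $K_*/Q=(1-|x|^2)/(1-x_1)$ lies in $(0,2]$, and for small $\tau$ the perturbation does not change signs there. On the support of $\chi_0$, both $K$ and $Q$ have the sign of $-q(1)$. So $K/Q$ is a weighting, and $K$ is its LPR kernel. \hfill$\Box$

\head{Proof of Theorem 3.} (a) We first show that $\int_{-1}^1S\ne0$. For even $p$, $S$ is a multiple of the error in interpolating $|t|^{p-1}$ at the $\xi_j$. For odd $\nu\ge1$ put $a_\nu=\int_0^{\pi/2}\cos^p\theta\cos\nu\theta\,d\theta$. These numbers are non-zero and satisfy
\[
 a_{\nu+2}/a_\nu=(p-\nu)/(p+\nu+2).
\]
Differentiate the cosine series of ${\rm sign}(\cos\theta)\cos^p\theta$. With $t=\cos\theta$, this gives
\[
 |t|^{p-1}=\frac4{\pi p}\sum_{\nu\ {\rm odd}}\nu a_\nu\frac{\sin\nu\theta}{\sin\theta}.
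\]
The series converges uniformly, since $a_\nu=O(\nu^{-p-1})$.

Let $\nu'\equiv\nu$ modulo $2p+2$, with $|\nu'|\le p+1$. The interpolant of $\sin\nu\theta/\sin\theta$ is $\sin\nu'\theta/\sin\theta$ if $|\nu'|\le p$, and is $0$ otherwise. The integral of $\sin\nu\theta/\sin\theta$ in $t$ is $2/\nu$. So $\int S$ is a non-zero multiple of $\sum a_\nu c_\nu$, where $c_\nu=1-\nu/\nu'$ in the first case and $c_\nu=1$ in the second. In particular $c_\nu=0$ for $\nu<p$, $c_{p+1}=1$, and $|c_\nu|\le\nu+1$.

In terms of rising factorials, $|a_{p+1+2j}/a_{p+1}|=(1/2)_j/(p+3/2)_j$. We use $(2j+1)(1/2)_j=(3/2)_j$ and Gauss's sum $\sum_{j\ge1}(u)_j/(v)_j=u/(v-u-1)$ to get
\[
 \sum_{\nu>p+1}\Big|\frac{a_\nu c_\nu}{a_{p+1}}\Big|
 \le\sum_{j\ge1}(p+2+2j)\frac{(1/2)_j}{(p+3/2)_j}=\frac{p+1}{2p}+\frac3{2(p-1)} .
\]
This is less than $1$ for $p\ge6$. For $p=4$ it equals $9/8$, but using $c_7=10/3$ in place of the bound $8$ lowers it by $14/33$, to less than $1$. So the term $\nu=p+1$ dominates, and $\int S\ne0$.

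Next, the derivative of the moments $\int_{-1}^1t^i\psi$, $0\le i<p$, with respect to the $p$ points of sign change is a Vandermonde matrix, up to non-zero column factors. For small $|\tau|$ we can therefore move these points by $O(\tau)$ and obtain a sign function $\psi_\tau$ such that $\psi_\tau+\tau$ is orthogonal to the polynomials of degree below $p$. Replace $\psi$ by $\psi_\tau+\tau$ in \eqref{gdef}, and let $g_\tau$ be the even part of the result. Then $|g_\tau(s)|\le C(1-|s|)_+^p$. Since $S$ is Lipschitz and vanishes at the $\xi_j$,
\[
 B':=g_\tau(0)=\int_{-1}^1S\,(\psi_\tau+\tau)=B+\tau\int_{-1}^1S+O(\tau^2).
\]
Fix $\tau$ with $|\tau|\le1$ and $B'>B$. By Lemma~2, $g_\tau(|x|)-\tau|x|^p/p!$ belongs to $\F$.

The kernel of an LPR of degree at least $p$ has $\int K|x|^p=0$. Rescale it so that $b(K)=(1-\delta)B'$. Then
\[
 \delta B'\le\int Kg_\tau(|x|)\le C\delta^p\sqrt{\omega_dV(K)} .
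\]
By \eqref{NK}, $N(K)\ge c\,(B'/B)^{d/p}$.

\medskip
(b) The lower bounds are contained in Theorem~1. For $p=2$ we have $S=|t|/2-1/4$ and $\lambda(\varphi)=\varphi(1)-\varphi'(1)/2$.

Let $a=d^{-1/2}$, and let $\Omega$ be the window. For the unit ball put $t=|x|^2$, $s=|x|$ and $\nu=d/2$. For the cap put $t=x_1/a$, $s=|y|$ and $\nu=(d+1)/2$. Under the uniform law on $\Omega$, $t$ has density $\nu t^{\nu-1}$ on $[0,1]$. By symmetry, the factor polynomial is linear in $t$. Hence
\[
 V(K)=\frac{1+(\E t)^2/{\rm Var}\,t}{{\rm vol}\,\Omega}=\frac{(\nu+1)^2}{{\rm vol}\,\Omega}.
\]
The volume is $\omega_d$ for the ball and $a\omega_{d-1}/\nu\ge c\,\omega_d/d$ for the cap. By \eqref{NK}, it remains to show $b(K)\le B+C\delta$.

In both cases $\E(s^2\mid t)$ is proportional to $t$, so $\int Ks^2=0$. Also $\E(1-s)^4+\E(1-t)^4\le C\delta^4$. By the Cauchy--Schwarz inequality,
\[
 \int|K|\,\big((1-s)^2+(1-t)^2\big)\le C\delta .
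\]
Since $2(s-1)=s^2-1-(s-1)^2$, it follows that $\int K(s-1)=-1/2+O(\delta)$.

For the ball, let $\varphi$ be the spherical mean of $f$. For the cap, let $F$ be as in the proof of Theorem~1. Evenness gives $|\varphi'(1)|\le1$ and $|\partial_sF(a,1)|\le1$. Taylor's formula now shows that $\int Kf=\lambda(\varphi)+O(\delta)$ for the ball, and $\int Kf=\Lambda_aF+O(\delta)$ for the cap. Lemmas 1 and 3 finish the proof. \hfill$\Box$

\bigskip
\noindent{\bf References}
\medskip

Armstrong, T. B. and Koles\'ar, M. (2020). Simple and honest confidence intervals in nonparametric regression. {\em Quantitative Economics} {\bf 11} 1--39.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\em Math.\ Res.\ Lett.} {\bf 8} 233--248.

Curry, H. B. and Schoenberg, I. J. (1966). On P\'olya frequency functions IV: the fundamental spline functions and their limits. {\em J. Analyse Math.} {\bf 17} 71--107.

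DeVore, R. A. and Lorentz, G. G. (1993). {\em Constructive Approximation.} Springer, Berlin.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. {\em Ann.\ Statist.} {\bf 19} 668--701.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. {\em Ann.\ Statist.} {\bf 21} 196--216.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997). Local polynomial regression: optimal kernels and asymptotic minimax efficiency. {\em Ann.\ Inst.\ Statist.\ Math.} {\bf 49} 79--99.

Granovsky, B. L. and M\"uller, H. G. (1989). On the optimality of a class of polynomial kernel functions. {\em Statist.\ Decisions} {\bf 7} 301--312.

Kannan, R., Lov\'asz, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. {\em Discrete Comput.\ Geom.} {\bf 13} 541--559.

Loader, C. (1999). {\em Local Regression and Likelihood.} Springer, New York.

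Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. {\em Random Structures Algorithms} {\bf 4} 359--412.

Schoenberg, I. J. (1971). The perfect B-splines and a time-optimal control problem. {\em Israel J. Math.} {\bf 10} 261--274.

Sidorenko, A. and Riedel, K. S. (1993a). Sufficient conditions for a linear estimator to be a local polynomial regression. arXiv:1803.06050.

Sidorenko, A. and Riedel, K. S. (1993b). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044.

Whitney, H. (1943). Differentiable even functions. {\em Duke Math.\ J.} {\bf 10} 159--160.

Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

\end{document}
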